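# Sufficient Conditions for Strong Local Optimality in Multidimensional Control Problems with State Restrictions and a Nondifferentiable Hamiltonian

Claude

*Autonomous unpublished manuscript*

A sufficient condition for strong local minimality with quadratic growth is proved for multidimensional control problems with state restrictions. It applies to pairs satisfying the maximum principle with a semiconvex Hamiltonian. The Lipschitz continuity of the gradient of the Hamiltonian, assumed by Pickenhain and Tammer, is replaced by two estimates in the mean, and their Riccati inequality by the positivity of a second variation. For two or more independent variables the exponent in these estimates is sharp. For regular switching surfaces, with a compatibility condition where they meet, the criterion is made explicit. For a class of piecewise affine bang-bang extremals with inactive state restrictions it is also necessary for quadratic growth.

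Key words: *Sufficient optimality conditions, multidimensional control problems, state restrictions, switching surfaces*

AMS subject classification: 49K20, 49K30, 49J52

## 1. Introduction

Let $\Omega\subset\mathbf R^m$, $m\ge1$, be a bounded domain. This paper concerns the problem

**(P)** Minimize $J(x,u)=\int_\Omega r(t,x(t),u(t))\,dt$

under the *state equation*
$$\nabla x(t)=g(t,x(t),u(t))\quad\text{a.e. on }\Omega,\tag{1a}$$
the *state restrictions*
$$f_i(t,x(t))\ge0\quad\text{on }\overline\Omega\quad(i=1,\dots,l),\tag{1b}$$
the *control restriction*
$$u(t)\in U\quad\text{a.e. on }\Omega,\tag{1c}$$
and the *boundary condition*
$$x=x_0\quad\text{on }\partial\Omega.\tag{1d}$$

The set $U$ is a nonempty subset of a Euclidean space, $g$ has values in $\mathbf R^{n\times m}$, and all given functions are continuous. A pair $(x,u)$ is *admissible* if $x\in C(\overline\Omega;\mathbf R^n)\cap W^{1,1}$, $u$ is measurable, $r(\cdot,x,u)$ is integrable, and (1a)–(1d) hold. A dot denotes the scalar product of vectors or matrices, $\|\cdot\|$ is the norm of $L^2(\Omega)$, and $c,C$ are positive constants that may change from line to line.

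S. Pickenhain and K. Tammer [15] derived strong local minimality for (P) from the duality theory of R. Klötzler [10]. They assume a Hamiltonian $H$ with a locally Lipschitz gradient, linearly independent active restrictions, a continuous adjoint function $p$, and a solution of a Riccati inequality. Their canonical equation $\nabla x=H_y(t,x,p)$ holds on the closure of every subdomain on which $x$ is smooth. The one-sided gradients of $x$ therefore agree, which excludes corners and bang-bang switchings. The same class of functions underlies the result for weak minima in [14].

Much more is known for $m=1$. See [4, 11] for state restrictions and [1, 2, 12, 13, 16] for broken and bang-bang extremals. For $m\ge2$, Y. Grabovsky and T. Mengesha [7] and J. Campos Cordero [5] treat $C^1$ extremals of variational problems without control or state restrictions.

Our purpose is to remove the differentiability of $H$ from the theorem of [15]. On a cell of size $\rho$ we bound the mean second order growth of $H$ in the state by a number $M_1$, and that in the adjoint variable by a number $M_2$. We require
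$$M_1M_2\le C\rho^{\gamma-2}\quad\text{for some }\gamma>0 .$$
In [15] both numbers are bounded. Theorem 1 shows that, for semiconvex $H$, this weaker requirement, the maximum principle and a positive second variation imply a strong local minimum with quadratic growth. It needs no constraint qualification and no solution of a Riccati inequality, and the multipliers may be measures satisfying a growth bound. It contains the theorem of [15] (Remark 3), and for $m\ge2$ it fails with $\gamma=0$ (Example 1).

Theorem 2 makes the criterion explicit for regular switching surfaces that are compatible where they meet. Theorem 3 characterizes quadratic growth by a finite-dimensional quadratic form for piecewise affine bang-bang extremals with transversal junctions and inactive state restrictions.

We retain the pointwise maximum condition, so the theorems of [5, 7], which use quasiconvexity instead, are not contained in ours. Singular regions, where $H$ is nondifferentiable along the extremal on a set of positive measure, are not covered.

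Several ideas come from earlier work. The quadratic dual function of Section 2 is that of [15]. The indirect argument with normalized variations is classical, cf. M. R. Hestenes [8]. The product condition is modelled on two-weight conditions for Poincaré inequalities, cf. [17]. Integral bounds on switching functions, and curvature terms on switching sets, are familiar from elliptic bang-bang control [6]. For $m=1$, the surface term and the jump condition of Section 5 go back to [12, 13], and the finite-dimensional reduction to [2].

## 2. The maximum principle and a dual estimate for (P)

Put
$$h(t,\xi,v,y)=y\cdot g(t,\xi,v)-r(t,\xi,v),\qquad H(t,\xi,y)=\sup_{v\in U}h(t,\xi,v,y).\tag{2}$$
We fix an admissible pair $(x,u)$ with bounded $\nabla x$. We suppose that there are bounded Borel functions $f_i'$ and a number $\delta>0$ with
$$|f_i(t,x(t)+z)-f_i(t,x(t))-f_i'(t)\cdot z|\le C|z|^2\qquad(t\in\Omega,\ |z|\le\delta).\tag{3}$$
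Let $T_i=\{t\in\Omega\mid f_i(t,x(t))=0\}$.

**Definition 1:** The pair $(x,u)$ is a *strong local minimum with quadratic growth* if there are $\varepsilon,c>0$ such that
$$J(\tilde x,\tilde u)\ge J(x,u)+c\|\tilde x-x\|^2$$
for all admissible pairs with $\max|\tilde x-x|<\varepsilon$. If this holds with $c=0$, it is a *strong local minimum*.

**Definition 2:** A *multiplier* $(p,q,\lambda)$ consists of bounded measurable functions $p,q$ with values in $\mathbf R^{n\times m}$ and $\mathbf R^n$, and finite Borel measures $\lambda_i\ge0$ concentrated on $T_i$, such that
$$-\operatorname{div}p=q+\sum_if_i'\lambda_i,\qquad H(t,x,p)=h(t,x,u,p).\tag{4}$$
The first equation holds in the sense of distributions on $\Omega$, the second almost everywhere.

Let $Q=(Q^1,\dots,Q^m)$ consist of symmetric $n\times n$ matrices with entries in $W^{1,\infty}(\Omega)$. We write $Qz$ for the matrix with columns $Q^\alpha z$, and $\operatorname{div}Q=\sum_\alpha Q^\alpha_{t_\alpha}$. Given a multiplier, define
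$$\begin{aligned}R(t,z,\eta)&=H(t,x(t)+z,p(t)+\eta)-H(t,x(t),p(t))-q(t)\cdot z-\eta\cdot\nabla x(t),\\ F(t,z,\eta)&=R(t,z,Q(t)z+\eta).\end{aligned}\tag{5}$$

Let $\mathcal Z$ be the set of all $z\in C(\overline\Omega;\mathbf R^n)\cap W^{1,1}$ vanishing on $\partial\Omega$. Truncating the components near zero and mollifying, we see that each $z\in\mathcal Z$ is a limit of functions in $C_c^\infty(\Omega)$, uniformly and in $W^{1,1}$. Its extension by zero therefore belongs to $W^{1,1}(\mathbf R^m)$.

**Assertion 1:** *Let $(p,q,\lambda)$ be a multiplier, let $(\tilde x,\tilde u)$ be admissible, and put $z=\tilde x-x$ and*
$$\ell=r(t,\tilde x,\tilde u)-r(t,x,u)-(p+Qz)\cdot\nabla z+q\cdot z .$$
*Then $\Delta J=J(\tilde x,\tilde u)-J(x,u)$ satisfies*
$$\Delta J=\int_\Omega\ell\,dt-\frac12\int_\Omega z\cdot(\operatorname{div}Q)z\,dt+\sum_i\int f_i'\cdot z\,d\lambda_i,\tag{6}$$
*and, for almost every $t$,*
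$$\ell(t)\ge\eta\cdot\nabla z(t)-F(t,z(t),\eta)\quad\text{for all }\eta\in\mathbf R^{n\times m}.\tag{7}$$

**Proof:** By the approximation above, we may test the first equation in (4) with $z$. Likewise, the symmetry of $Q^\alpha$ gives $2\int Qz\cdot\nabla z\,dt=-\int z\cdot(\operatorname{div}Q)z\,dt$. This proves (6).

By (2) and (4), we have $r(t,\tilde x,\tilde u)\ge y\cdot\nabla\tilde x-H(t,\tilde x,y)$ for every $y$, and $r(t,x,u)=p\cdot\nabla x-H(t,x,p)$. Subtraction with $y=p+Qz+\eta$ gives (7). ∎

## 3. An auxiliary result on approximation by mean values

A *grid* is given by finitely many bi-Lipschitz maps $[0,1]^m\to\mathbf R^m$ whose images have disjoint interiors and whose union $D$ contains $\overline\Omega$. A single cube containing $\overline\Omega$ gives a *cubic grid*.

The images of the dyadic subcubes of edge $\rho=2^{-k}$ are the *cells of order $k$*. Boundary points are allotted so that these cells form a Borel partition of $D$ refining the preceding one. For a cell $W$, the letter $\rho$ always denotes the corresponding edge length, and
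$$\omega_W(t)=\min\{1,\operatorname{dist}(t,\partial W)/\rho\}.$$
Functions on $\Omega$ are extended by zero. The function $P_kz$ equals, on each cell of order $k$, the mean value of $z$ over that cell.

We use the weighted Poincaré inequality (cf. [3])
$$\int_W|z-P_kz|\,dt\le C\rho\int_W\omega_W|\nabla z|\,dt .\tag{8}$$
By a change of variables it suffices to verify it on the unit cube. Join each point $t$ to each point $t'$ of the concentric cube of edge $1/2$. The point $y=(1-s)t+st'$ has distance at least $s/4$ from the boundary. Integrate $|z(t)-z(t')|\le\sqrt m\int_0^1|\nabla z(y)|\,ds$ over $t$ and $t'$, substituting $y$ for $t$ if $s\le1/2$ and for $t'$ otherwise. This gives (8).

Let numbers $M_1(W),M_2(W)\ge1$ be given such that, for some $\gamma\in(0,1]$ and all cells,
$$M_1(W)M_2(W)\le C\rho^{\gamma-2}.\tag{9}$$
Fix $\beta\in[1,2]$. A Borel measure $\mu\ge0$ on $\Omega$ is called *moderate* if, for some $\gamma'>0$ and all cells,
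$$\mu(W)\le C\rho^{m+\gamma'}\min\{\rho^{-\beta},\ \rho^{-2}/M_2(W)\}.\tag{10}$$

Finally, let $s_0>0$, and let $A(t,s),B(t,s)\ge0$ be measurable in $t$, and continuous and nondecreasing in $s\ge0$. Assume that for all cells
$$\begin{gathered}A(t,s)\le Cs,\qquad\int_WA(t,s)\,dt\le CM_1(W)\rho^ms^2\qquad(s\ge0),\\ \int_WB(t,\omega_W(t)s)\,dt\le CM_2(W)\rho^ms^2\qquad(0\le s\le s_0).\end{gathered}\tag{11}$$

**Assertion 2:** *Let $z\in\mathcal Z$ with $|z|\le1$, and let $e\ge0$ have finite integral $E$. Suppose that, almost everywhere,*
$$s|\nabla z|\le e+B(t,s)\quad(0\le s\le s_0),\qquad|\nabla z|^\beta\le C(1+e).\tag{12}$$
*Then, for each moderate $\mu$,*
$$\int|z-P_kz|^2\,d\mu\le C2^{-\gamma'k}E,\tag{13}$$
$$\int A\big(t,2^{\gamma k/4}|z-P_kz|\big)\,dt\le C2^{-\gamma k/2}E.\tag{14}$$
*The constants do not depend on $z$, $e$ or $k$.*

**Proof:** For a cell $W$ of order $j$ put
$$D_W=\rho^{-m}\int_W\omega_W|\nabla z|\,dt,\qquad e_W=\rho^{-m}\int_We\,dt,\qquad d_W=\max_W|P_{j+1}z-P_jz|.$$
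By (8), $d_W\le C\rho D_W$. Replace $s$ by $\omega_Ws$ in the first inequality of (12) and integrate. Apply Jensen's inequality to the second. We obtain
$$sD_W\le e_W+C_1M_2(W)s^2\quad(0\le s\le s_0),\qquad D_W^\beta\le C_2(1+e_W).$$

Let $L=\max\{1,2C_2\}$. If $D_W\le L$, choose $s=cD_W/M_2(W)$ with $c=\min\{1/(2C_1),s_0/L\}$. This gives $D_W^2\le CM_2(W)e_W$. If $D_W>L$, then $D_W\le D_W^\beta\le2C_2e_W$. Since $d_W\le2$, each cell satisfies one of the following alternatives:

(i) $d_W^2\le C\rho^2M_2(W)e_W$;

(ii) $d_W\le C\rho e_W$ and $d_W^2\le C\rho^\beta e_W$.

In both cases (10) yields $\mu(W)d_W^2\le C\rho^{m+\gamma'}e_W$. Summing over the cells gives
$$\|P_{j+1}z-P_jz\|_{L^2(\mu)}^2\le C2^{-\gamma'j}E.$$
Since $P_jz\to z$ uniformly, (13) follows by the triangle inequality.

Put $K=\sum_{j\ge0}2^{-\gamma j/4}$. Then
$$2^{\gamma k/4}|z-P_kz|\le K\sup_{j\ge k}2^{\gamma j/4}|P_{j+1}z-P_jz|.$$
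By the monotonicity and continuity of $A$, the left side of (14) is at most the sum of the integrals $\int_WA(t,K\rho^{-\gamma/4}d_W)\,dt$ over all cells of order at least $k$. By (11), such an integral is at most $CM_1M_2\rho^{m+2-\gamma/2}e_W$ in case (i), and at most $C\rho^{m+1-\gamma/4}e_W$ in case (ii). By (9) and $\gamma\le1$, both are bounded by $C\rho^{m+\gamma/2}e_W$. Summation proves (14). ∎

**Remark 1:** By (9), every measure with a bounded density is moderate. A measure with a bounded density on a compact Lipschitz hypersurface is moderate if $\beta>1$ and $M_2$ is bounded on the cells meeting the hypersurface. Such measures allow $p$ to jump in (4).

## 4. Statement of the sufficiency theorem

We make the following assumptions.

**(a)** The pair $(x,u)$ is admissible, $\nabla x$ is bounded, (3) holds, and $(p,q,\lambda)$ is a multiplier.

**(b)** For some $C$ and almost every $t$, the function $R(t,z,\eta)+C(|z|^2+|\eta|^2)$ is convex and nonnegative on $|z|,|\eta|\le\delta$. It is bounded there, uniformly in $t$.

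**(c)** There are a field $Q$ as in Section 2, a grid, and numbers $M_1,M_2\ge1$ satisfying (9), such that for all cells and all constant $z,\eta$ with $|z|,|\eta|\le\delta$,
$$\begin{aligned}\int_{W\cap\Omega}F(t,z,0)\,dt&\le M_1(W)\rho^m|z|^2,\\ \int_{W\cap\Omega}F(t,0,\omega_W(t)\eta)\,dt&\le M_2(W)\rho^m|\eta|^2.\end{aligned}\tag{15}$$
Moreover, the $\lambda_i$ are moderate. Here either $\beta=1$, or $\beta\in(1,2]$ and $r(t,\xi,v)\ge c|g(t,\xi,v)|^\beta-C$ for $|\xi-x(t)|\le\delta$, $v\in U$.

Suppose, for instance, that $U$ is compact and that $r_\xi,g_\xi$ are continuous and uniformly Lipschitz in $\xi$. Then $H$ is a supremum of uniformly semiconvex functions, (b) holds with $q=h_\xi(t,x,u,p)$, and $\beta=2$ is allowed.

We call $\zeta\in L^2(\Omega;\mathbf R^n)$ *critical* if, for every moderate $\mu$, the sequence $P_k\zeta$ converges in $L^2(\mu)$ and its limit, again written $\zeta$, satisfies
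$$f_i'\cdot\zeta\ge0\quad\mu\text{-a.e. on }T_i,\qquad\text{with equality if }\mu=\lambda_i .$$
For $t\in T_i$, and for bounded measurable functions $\varphi,\eta$, put
$$f_i''(t;z)=\limsup_{\varepsilon\downarrow0,\ z'\to z}\frac2{\varepsilon^2}\big(f_i(t,x(t)+\varepsilon z')-\varepsilon f_i'(t)\cdot z'\big),$$
$$\mathcal H(\varphi,\eta)=\limsup_{\varepsilon\downarrow0}\frac2{\varepsilon^2}\int_\Omega F(t,\varepsilon\varphi(t),\varepsilon\eta(t))\,dt .$$
The functional $\mathcal H$ replaces the generalized Hessian of [15]. Because the limit is taken after integration, it also detects switching sets of measure zero. The *second variation* in a critical direction is
$$\begin{aligned}I(\zeta)={}&\sup_{\eta\in C^1(\mathbf R^m;\mathbf R^{n\times m})}\Big\{-2\int_\Omega\zeta\cdot\operatorname{div}\eta\,dt-\liminf_{k\to\infty}\mathcal H(P_k\zeta,\eta)\Big\}\\&-\int_\Omega\zeta\cdot(\operatorname{div}Q)\zeta\,dt-\sum_i\int f_i''(t;\zeta)\,d\lambda_i .\end{aligned}\tag{16}$$
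It may be infinite.

**Theorem 1:** *Assume (a)–(c), and let $I(\zeta)>0$ for every critical $\zeta\ne0$. Then $(x,u)$ is a strong local minimum of* (P) *with quadratic growth.*

**Proof:** We first bound the variations by means of Assertion 2. We then show that a failure of quadratic growth produces a critical $\zeta\neq0$ with $I(\zeta)\le0$.

*Step 1.* By (b), for large $c_0$ the function
$$G=F+c_0(|z|^2+|\eta|^2)$$
is convex, nonnegative and uniformly bounded on a fixed ball about $(z,\eta)=0$, and it vanishes at the centre. For a small $s_0\le1$ and $t\in\Omega$ put
$$A(t,s)=\max_{|z|\le\min\{s,s_0\}}G(t,2z,0),\qquad B(t,s)=\max_{|\eta|\le\min\{s,s_0\}}G(t,0,2\eta).$$
Convexity gives $A(t,s)\le Cs$ and
$$G(t,z,\eta)\le A(t,|z|)+B(t,|\eta|)\qquad(|z|,|\eta|\le s_0).\tag{17}$$
The ball of radius $s$ in $\mathbf R^d$ lies in the convex hull of the $2d$ points at distance $s\sqrt d$ on the axes. A nonnegative convex function is bounded on that ball by the sum of its values at these points. Hence (15) implies (11).

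Consider an admissible pair with $|z|\le s_0$, and put $e=\ell+A(t,|z|)$. By (7) and (17), $e\ge0$ and the first inequality of (12) holds. For $\beta=1$, the second follows with $s=s_0$. For $\beta>1$, it follows from the growth assumption in (c) and the definition of $\ell$, since the maximum condition bounds $r(\cdot,x,u)$ from above. Thus Assertion 2 applies.

We have $A(t,3|z|)\le A(t,6|z-P_kz|)+A(t,6|P_kz|)$ and $\max|P_kz|\le C_k\|z\|$. For large $k$, estimates (11), (13) and (14) therefore give
$$\int A(t,3|z|)\,dt+\sum_i\int|z|^2d\lambda_i\le\delta_kE+C_k\|z\|^2,\qquad\delta_k\to0,\tag{18}$$
where $\delta_k$ and $C_k$ do not depend on the pair. Admissibility and (3) imply
$$f_i'\cdot z\ge-C|z|^2\quad\text{on }T_i.\tag{19}$$
Insert (18), with $k$ large and fixed, and (19) into (6). The result is
$$\Delta J\ge\tfrac12E-C\|z\|^2.\tag{20}$$

*Step 2.* Suppose the conclusion is false. Then there are admissible pairs with $z_j\to0$ uniformly and $\Delta J_j<\varepsilon_j^2/j$, where $\varepsilon_j=\|z_j\|$. By (20) and (18), $\varepsilon_j>0$ and
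$$E_j\le C\varepsilon_j^2,\qquad\int A(t,3|z_j|)\,dt\le C\varepsilon_j^2.\tag{21}$$
Along a subsequence, $\zeta_j=z_j/\varepsilon_j$ converges weakly in $L^2$ to some $\zeta$. Hence $P_k\zeta_j\to P_k\zeta$ uniformly for each $k$.

For moderate $\mu$, (13) gives $\|\zeta_j-P_k\zeta_j\|_{L^2(\mu)}^2\le C2^{-\gamma'k}$ for all $j$. Therefore $(\zeta_j)$ and $(P_k\zeta)$ converge in $L^2(\mu)$ to the same limit. Taking Lebesgue measure, we obtain $\|\zeta\|=1$.

Division of (19) by $\varepsilon_j$ gives $f_i'\cdot\zeta\ge0$ $\mu$-a.e. on $T_i$. Since $\ell_j\ge-A(t,|z_j|)$, relations (6) and (21) show that $\sum_i\int f_i'\cdot z_j\,d\lambda_i\le C\varepsilon_j^2$. Thus $\sum_i\int f_i'\cdot\zeta\,d\lambda_i\le0$, and $\zeta$ is critical.

Pass to a subsequence converging almost everywhere with respect to each $\lambda_i$. On $T_i$ we have
$$f_i'\cdot z_j\ge-\big(f_i(t,x+z_j)-f_i'\cdot z_j\big).$$
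Fatou's lemma, with the $L^1(\lambda_i)$-convergent majorants $C|\zeta_j|^2$, yields
$$\liminf_j\frac2{\varepsilon_j^2}\int f_i'\cdot z_j\,d\lambda_i\ge-\int f_i''(t;\zeta)\,d\lambda_i.\tag{22}$$

*Step 3.* Fix $\eta\in C^1$ and $k$ so large that $\vartheta=3\cdot2^{-\gamma k/4}<1$. Put
$$\varphi=P_k\zeta,\qquad w_j=z_j+(\vartheta^{-1}-1)(z_j-\varepsilon_j\varphi).$$
Then $w_j\to0$ uniformly, and
$$\big(z_j,(1-\vartheta)\varepsilon_j\eta\big)=(1-\vartheta)(\varepsilon_j\varphi,\varepsilon_j\eta)+\vartheta(w_j,0).$$
Since $G$ is convex and nonnegative, for large $j$ we obtain
$$G\big(t,z_j,(1-\vartheta)\varepsilon_j\eta\big)\le G(t,\varepsilon_j\varphi,\varepsilon_j\eta)+\vartheta A(t,|w_j|).\tag{23}$$
Moreover,
$$A(t,|w_j|)\le A(t,3|z_j|)+A\big(t,2^{\gamma k/4}|z_j-P_kz_j|\big)+A\big(t,2^{\gamma k/4}\varepsilon_j\max|P_k\zeta_j-\varphi|\big).$$
By (21), (14) and (11), $\limsup_j\varepsilon_j^{-2}\int A(t,|w_j|)\,dt\le C$, with $C$ independent of $k$.

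Now use (7) with $(1-\vartheta)\varepsilon_j\eta(t)$ in place of $\eta$, integrate by parts, and apply (23). We find
$$\begin{aligned}\liminf_j\frac2{\varepsilon_j^2}\int\ell_j\,dt\ge{}&-2(1-\vartheta)\int\zeta\cdot\operatorname{div}\eta\,dt-\mathcal H(P_k\zeta,\eta)-C\vartheta\\&-2c_0\big(\|P_k\zeta\|^2-\|\zeta\|^2+(2\vartheta-\vartheta^2)\|\eta\|^2\big).\end{aligned}$$
Let $k\to\infty$ along a sequence realizing the lower limit in (16). Then $\vartheta\to0$ and the last line tends to zero. Taking the supremum over $\eta$, and using (6) and (22), we arrive at
$$0\ge\liminf_j2\varepsilon_j^{-2}\Delta J_j\ge I(\zeta).$$
This contradicts the assumption. ∎

For the comparison with [15], put
$$H''(t;z,\eta)=\limsup_{\varepsilon\downarrow0}2\varepsilon^{-2}R(t,\varepsilon z,\varepsilon\eta).$$
Suppose that $H(t,\cdot,\cdot)$ has a Lipschitz gradient near $(x(t),p(t))$, with value $(q(t),\nabla x(t))$ at that point. Then $H''(t;0)=0$ and
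$$|H''(t;w)-H''(t;w')|\le C(|w|+|w'|)\,|w-w'|,\tag{24}$$
where $C$ depends only on the Lipschitz constant.

**Corollary 1:** *Assume (a), with bounded densities $\lambda_i(t)$. Let $H(t,\cdot,\cdot)$ have a Lipschitz gradient in the $\delta$-neighbourhood of $(x(t),p(t))$, uniformly in $t$, with value $(q(t),\nabla x(t))$ at that point. Suppose that, for some $Q$ and almost every $t$,*
$$z\cdot(\operatorname{div}Q)z+H''(t;z,Qz)+\sum_{i:\,t\in T_i}\lambda_i(t)f_i''(t;z)<0\tag{25}$$
*for all $z\ne0$ satisfying $f_i'(t)\cdot z\ge0$ and $\lambda_i(t)f_i'(t)\cdot z=0$ whenever $t\in T_i$. Then $(x,u)$ is a strong local minimum with quadratic growth.*

**Proof:** After decreasing $\delta$, assumptions (b) and (c) hold with constant $M_1,M_2$. Fatou's lemma gives $\mathcal H(\varphi,0)\le\int H''(t;\varphi,Q\varphi)\,dt$. By (24), the right side is continuous on $L^2$. Taking $\eta=0$ in (16) and using (25), we get $I(\zeta)>0$ for every critical $\zeta\ne0$. ∎

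**Remark 2:** Assumption (c) also allows $H$ to degenerate considerably. Let $d(t)$ be the distance to the boundaries of the cells of order zero. Suppose that
$$F(t,z,0)\le Cd(t)^{-\theta_1}|z|^2,\qquad F(t,0,\eta)\le Cd(t)^{-\theta_2}|\eta|^2,$$
where $0\le\theta_1<1$ and $0\le\theta_2<2-\theta_1$. Since $d\ge\rho\,\omega_W$ on $W$, conditions (15) and (9) hold with $M_i=C\rho^{-\theta_i}$. For example, for the restriction $|\nabla x|\le1$ and a smooth $r=r(t,\xi)$ we have $H=|y|-r$ and $R(t,0,\eta)\le|\eta|^2/(2|p|)$. The estimates then hold with $Q=0$ as soon as $|p|\ge cd^{\,\theta}$ for some $\theta\in[0,2)$.

**Remark 3:** Corollary 1 contains the theorem of [15]. We read assumption (b) there as its proof requires: the generalized Hessian of $H$ in $(\xi,y)$ is locally bounded on full neighbourhoods of the extremal. Linear independence and compactness make the multipliers in [15] bounded and measurable. By the Taylor formula of [9] and the chain rule (18) of [15], the left side of (25) is at most the maximum of $z\cdot Mz$ over the matrices $M$ in formula (16) of [15]. These are assumed there to be negative definite on a subspace containing our cone.

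The next example shows that the exponent in (9) is sharp.

**Example 1:** Let $m\ge2$, $n=1$, $0<\theta<2$ and $K>2(m+1)$. On the unit ball, with zero boundary values and no state restrictions, take
$$U=\{(v,v_0)\in\mathbf R^m\times[0,1]\mid|v|\le1\},\qquad g=|t|^\theta v,$$
$$r=|t|^{2+\theta}|v|-v_0|t|\big(K\xi-|t|^{1+\theta}\big).$$
For $x=0$, $u=0$ and vanishing $p,q,Q$ we have
$$F(t,z,\eta)=|t|^\theta\big(|\eta|-|t|^2\big)_++|t|\big(Kz-|t|^{1+\theta}\big)_+\le\tfrac14|t|^{\theta-2}|\eta|^2+\tfrac14K^2|t|^{-\theta}z^2 .$$
Thus (a), (b) and (15) hold on a cubic grid with $M_1=C\rho^{-\theta}$ and $M_2=C\rho^{\theta-2}$. This is (9) with $\gamma=0$. Dominated convergence gives $\mathcal H=0$, so $I(\zeta)=+\infty$ for every nonzero $\zeta\in L^2$.

Now take $\tilde x=(\varepsilon^{1+\theta}-|t|^{1+\theta})_+/(1+\theta)$, with $\tilde u=(-t/|t|,1)$ for $0<|t|<\varepsilon$ and $\tilde u=0$ elsewhere. These pairs are admissible, and
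$$J(\tilde x,\tilde u)=\Big(2-\frac K{m+1}\Big)\int_{|t|<\varepsilon}|t|^{2+\theta}\,dt<0=J(x,u).$$
Hence $(x,u)$ is not a strong local minimum.

## 5. Extremals with switching surfaces

Let $\Omega$ be a Lipschitz domain, decomposed into finitely many Lipschitz domains $\Omega^j$. Put $\Sigma=\Omega\cap\bigcup_j\partial\Omega^j$, and let $do$ denote surface measure. In addition to (a), we assume the following conditions, together called (d).

**(d1)** For $t\in\overline\Omega$, in the $\delta$-neighbourhood of $(x(t),p(t))$, the function $H$ is the maximum of finitely many *branches* $H^b$. Their gradients in $(\xi,y)$ are Lipschitz in $(\xi,y)$, uniformly in $t$. Along $(t,x(t),p(t))$, the differences $H^b-H^{b'}$ belong to $C^1(\overline\Omega)$, and the differences of the gradients are Lipschitz in $t$.

Below, the branches and their gradients are evaluated along $(t,x(t),p(t))$. We put $\sigma_b=H-H^b$ and call $b$ *active* where $\sigma_b=0$.

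**(d2)** On $\Omega^j$ a single branch $b(j)$ is active, and its gradient equals $(q,\nabla x)$ almost everywhere. With $Z_b^j=\{t\in\overline{\Omega^j}\mid\sigma_b(t)=0\}$, we have
$$\sigma_b(t)\ge c\min\{1,\operatorname{dist}(t,Z_b^j)\}\quad\text{on }\Omega^j.$$

**(d3)** There is a compact set $N$ of $(m-1)$-dimensional Hausdorff measure zero such that exactly one branch is active at each point of $\partial\Omega\setminus N$, and exactly two, $H^+$ and $H^-$, at each point of $\Sigma\setminus N$.

By (d2) and the interior cone property, $\kappa=|\nabla(H^+-H^-)|\ge c$ on $\Sigma\setminus N$, where $\nabla$ is the total derivative in $t$. So $\Sigma\setminus N$ is locally the $C^1$ hypersurface $H^+=H^-$. Let $\nu$ be its unit normal pointing to the side where $H^+$ is active. Brackets denote jumps, for example $[H_\xi]=H^+_\xi-H^-_\xi$, and $Q_\nu=\sum_\alpha\nu_\alpha Q^\alpha$.

**(d4)** On $\Sigma\setminus N$ we have $[H_y]=a\otimes\nu$ with $a\ne0$. This is Hadamard's relation for a jump of $\nabla x$.

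**(d5)** There is a Lipschitz field $Q$ of symmetric matrices such that, at each $t\in\overline\Omega$, the vector $H^b_\xi+\sum_\alpha Q^\alpha H^b_{y^\alpha}$ is the same for all active $b$.

**Remark 4:** Condition (d5) is automatic for transversal junctions. Suppose that at each $t\in\overline\Omega$ the active branches can be ordered so that the $y$-gradient of each, except the first, differs from that of an earlier one by $a_i\otimes\nu_i$, with $a_i\ne0$ and linearly independent $\nu_i$. Then $Q\mapsto(Q_{\nu_i}a_i)_i$ is surjective. The linear equations in (d5) for these branches therefore have a Lipschitz solution near $t$. A partition of unity gives a global solution.

**Assertion 3:** *Assume (a) and (d), and let $\delta$ be small. Then (b) holds. On a cubic grid, the smallest numbers $M_1,M_2\ge1$ in (15) satisfy $M_1\le C$ and $M_2\le C/\rho$. For bounded measurable $\varphi$ and continuous $\eta$ on $\overline\Omega$,*
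$$\mathcal H(\varphi,\eta)\le\int_\Omega H''(t;\varphi,Q\varphi+\eta)\,dt+\int_\Sigma\frac{(\eta\cdot[H_y])^2}\kappa\,do.\tag{26}$$

**Proof:** Assumption (b) follows from (d1) and (d2). The difference of the vectors in (d5) for $b$ and $b(j)$ is Lipschitz and vanishes on $Z_b^j$. By (d2), its norm on $\Omega^j$ is at most $C\sigma_b$. Expanding each branch, we obtain on $\Omega^j$, for small $z$ and $\eta$,
$$F(t,z,\eta)\le C(|z|^2+|\eta|^2)+\sum_{b\ne b(j)}\Big((H_y^b-H_y^{b(j)})\cdot\eta-(1-C|z|)\sigma_b\Big)_+ .\tag{27}$$

Let $L_s$ be the set of points of $\Omega$ within distance $s$ of $\Sigma\cup\partial\Omega$. Since the boundaries are Lipschitz, the part of $L_s$ in a cube of edge $\rho$ has measure at most $Cs\rho^{m-1}$. The sum in (27) is at most $C|\eta|$ and vanishes outside $L_{C|\eta|}$. This gives the bounds for $M_1$ and $M_2$.

Now insert $(\varepsilon\varphi,\varepsilon\eta)$ into $F$. Outside $L_{C\varepsilon}$ only the active branch matters, and Fatou's lemma gives the volume integral in (26). Inside $L_{C\varepsilon}$, the first term of (27) has integral $O(\varepsilon^3)$.

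It remains to treat the sum. Cover $N$ by finitely many open cubes whose edges $\rho_i$ have an arbitrarily small sum $\sum\rho_i^{m-1}$. These cubes contribute at most $C\varepsilon^2\sum\rho_i^{m-1}$. Near a point of $\partial\Omega\setminus N$ the sum in (27) vanishes for small $\varepsilon$. Near a point of $\Sigma\setminus N$, use $\sigma=H^+-H^-$ as a coordinate. The sum is then
$$\big(-\varepsilon\operatorname{sgn}(\sigma)\,\eta\cdot[H_y]-(1+O(\varepsilon))|\sigma|\big)_+ .$$
After the substitution $\sigma=\varepsilon s$, its integral multiplied by $2\varepsilon^{-2}$ tends to $\int(\eta\cdot[H_y])^2\kappa^{-1}do$. A partition of unity completes the proof of (26). ∎

From now on, moderate measures and critical directions refer to these smallest numbers $M_1,M_2$, with $\beta$ chosen as in (c). Let $X$ be the space of functions $\zeta$ that belong to $W^{1,2}(\Omega^j;\mathbf R^n)$ for each $j$, vanish on $\partial\Omega$, and satisfy $[\zeta]=\tau a$ on $\Sigma$ for some $\tau\in L^2(\Sigma)$. Put
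$$\Lambda(t,z,w)=\sup_\eta\{2\eta\cdot w-H''(t;z,\eta)\},$$
$$I_0(\zeta)=\int_{\Omega\setminus\Sigma}\Lambda(t,\zeta,\nabla\zeta)\,dt+\int_\Sigma\big(\kappa\tau^2-\tau[H_\xi]\cdot(\zeta^++\zeta^-)\big)\,do-\sum_i\int f_i''(t;\zeta)\,d\lambda_i .$$
The field $Q$ does not occur in this formula.

**Theorem 2:** *Assume (a) and (d), with moderate $\lambda_i$. If $I_0(\zeta)>0$ for every critical $\zeta\in X\setminus\{0\}$, then $(x,u)$ is a strong local minimum with quadratic growth.*

**Proof:** By Assertion 3, assumptions (b) and (c) hold with $\gamma=1$. In view of Theorem 1, it suffices to show that a critical $\zeta$ with $I(\zeta)<\infty$ belongs to $X$ and satisfies $I(\zeta)\ge I_0(\zeta)$.

By (26) and (24), the expression in braces in (16) is at least
$$\Psi(\eta)=-2\int\zeta\cdot\operatorname{div}\eta\,dt-\int H''(t;\zeta,Q\zeta+\eta)\,dt-\int_\Sigma\frac{(\eta\cdot[H_y])^2}\kappa\,do .$$
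So $\Psi$ is bounded above. Considering scalar multiples of $\eta$, we get
$$\Big|\int\zeta\cdot\operatorname{div}\eta\,dt\Big|^2\le C\Big(\|\eta\|^2+\int_\Sigma(\eta\cdot[H_y])^2do\Big).$$
By the Riesz theorem there are $w\in L^2(\Omega)$ and $\tau\in L^2(\Sigma)$ with
$$-\int\zeta\cdot\operatorname{div}\eta\,dt=\int w\cdot\eta\,dt+\int_\Sigma\tau\,(a\otimes\nu)\cdot\eta\,do .$$
Test functions supported in $\Omega^j$ show that $\nabla\zeta=w$ there. Gauss' theorem then gives $[\zeta]=\tau a$ on $\Sigma$ and $\zeta=0$ on $\partial\Omega$. Thus $\zeta\in X$.

With this representation, $\Psi$ is a continuous integral functional on $L^2(dt+do)$, in which the $C^1$ functions are dense. Its supremum can therefore be computed pointwise under the integrals:
$$\sup\Psi=\int_{\Omega\setminus\Sigma}\big(\Lambda(t,\zeta,\nabla\zeta)-2Q\zeta\cdot\nabla\zeta\big)\,dt+\int_\Sigma\kappa\tau^2\,do .$$
Gauss' theorem also gives
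$$\int_{\Omega\setminus\Sigma}\big(2Q\zeta\cdot\nabla\zeta+\zeta\cdot(\operatorname{div}Q)\zeta\big)\,dt=-\int_\Sigma[\zeta\cdot Q_\nu\zeta]\,do.\tag{28}$$
By (d4) and (d5), $Q_\nu a=-[H_\xi]$. Hence $[\zeta\cdot Q_\nu\zeta]=-\tau[H_\xi]\cdot(\zeta^++\zeta^-)$. Substitution in (16) yields $I(\zeta)\ge I_0(\zeta)$. ∎

**Corollary 2:** *Assume (a) and (d), with bounded densities $\lambda_i(t)$. Let $\hat Q$ be a field of symmetric matrices, Lipschitz on each $\Omega^j$, which satisfies (25) there on the cone of Corollary 1. Suppose that, almost everywhere on $\Sigma$,*
$$(z+\tau a)\cdot\hat Q_\nu^+(z+\tau a)-z\cdot\hat Q_\nu^-z\le\kappa\tau^2-\tau[H_\xi]\cdot(2z+\tau a)$$
*for all $z\in\mathbf R^n$ and $\tau\in\mathbf R$. Then $(x,u)$ is a strong local minimum with quadratic growth.*

**Proof:** Insert $\eta=\hat Q\zeta$ in the definition of $\Lambda$, and use (28), which holds for $\hat Q$ as well. In the resulting lower bound for $I_0(\zeta)$, the surface integral is nonnegative. The volume integral is positive for every critical $\zeta\in X\setminus\{0\}$. Theorem 2 applies. ∎

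We finally turn to bang-bang extremals. Let $U\subset\mathbf R^{n\times m}$ be finite, let $g(t,\xi,v)=v$, and let $r_\xi$ and $r_{\xi\xi}$ be continuous. The branches are $H^v=y\cdot v-r(t,\xi,v)$. Under (d), $\nabla x$ has a constant value $v_j$ on $\Omega^j$. By (d4), the components of $\Sigma\setminus N$ are flat, and we call them *walls*. We add one assumption.

**(e)** For each $t\in\Omega$, the domains $\Omega^j$ whose closures contain $t$ can be ordered so that each, except the first, shares a wall with an earlier one, and the normals of these walls are linearly independent. Each $\overline{\Omega^j}$ that meets $\partial\Omega$ does so in a set of positive surface measure. Moreover, $f_i(t,x(t))>0$ on $\overline\Omega$ for all $i$.

Let $V$ be the finite-dimensional space of all $\zeta\in X$ that have a constant value $c_j$ on each $\Omega^j$.

**Theorem 3:** *For this bang-bang problem assume (a), (d) and (e). Then $(x,u)$ is a strong local minimum with quadratic growth if and only if the quadratic form*
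$$I_0(\zeta)=\int_\Omega\zeta\cdot r_{\xi\xi}(t,x,u)\zeta\,dt+\int_\Sigma\big(\kappa\tau^2+\tau[r_\xi]\cdot(\zeta^++\zeta^-)\big)\,do$$
*is positive definite on $V$. If $(x,u)$ is a strong local minimum, the form is positive semidefinite.*

**Proof:** Here $\Lambda(t,z,0)=z\cdot r_{\xi\xi}z$, and $\Lambda(t,z,w)=+\infty$ for $w\ne0$. Sufficiency therefore follows from Theorem 2.

For necessity, fix $\zeta\in V$. We construct admissible pairs by translating the graph of $x$ locally. For $t_0\in\Omega$, assumption (e) allows us to solve $\nu\cdot w=\tau$ simultaneously for the walls named there. We obtain $w\in\mathbf R^m$ and $d\in\mathbf R^n$ with
$$v_jw+d=c_j\quad\text{whenever }t_0\in\overline{\Omega^j}.\tag{29}$$
For $t_0\in\partial\Omega$, (29) holds with $w=0$ and $d=0$.

Cover $\overline\Omega$ by finitely many balls $O$ centred at such points. Choose them so that the doubled ball meets only those $\overline{\Omega^j}$ that contain its centre, and lies in $\Omega$ if its centre does. For small $\varepsilon>0$ put
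$$x_\varepsilon(t)=x(t+\varepsilon w)+\varepsilon d\qquad(t\in O\cap\overline\Omega).$$
These definitions agree on overlaps. This is clear for two boundary balls. Otherwise, the intersection of the doubled balls is a convex subset of $\Omega$, on which (29) gives $\nabla x\,(w-w')=d'-d$ almost everywhere.

Thus $(x_\varepsilon,u_\varepsilon)$, with $u_\varepsilon=\nabla x_\varepsilon$, is admissible. We have $z_\varepsilon=x_\varepsilon-x=O(\varepsilon)$ uniformly. Outside $L_{C\varepsilon}$, $z_\varepsilon=\varepsilon\zeta$ and $u_\varepsilon=u$.

Assertion 1 with $Q=0$ gives $\Delta J=\int\ell\,dt$, where
$$\ell=\sigma_{u_\varepsilon}+\big(r_\xi(t,x,u_\varepsilon)-r_\xi(t,x,u)\big)\cdot z_\varepsilon+\tfrac12z_\varepsilon\cdot r_{\xi\xi}(t,x,u_\varepsilon)z_\varepsilon+o(\varepsilon^2).$$
The third term has integral $\frac12\varepsilon^2\int\zeta\cdot r_{\xi\xi}(t,x,u)\zeta\,dt+o(\varepsilon^2)$. The first two terms vanish where $u_\varepsilon=u$. They are $O(\varepsilon)$, because the branch $u_\varepsilon(t)$ is active at $t+\varepsilon w$. As in Assertion 3, a neighbourhood of $N$ contributes an arbitrarily small multiple of $\varepsilon^2$.

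Near a point of a wall, let $s$ be the signed distance in the direction $\nu$. We may assume $\tau\ge0$, exchanging the labels $\pm$ if necessary. Then $u_\varepsilon\ne u$ only for $-\varepsilon\tau<s<0$, and there $z_\varepsilon=sa+\varepsilon\zeta^+$. Up to $o(\varepsilon^2)$, the first two terms contribute, per unit area,
$$\int_{-\varepsilon\tau}^0\big(\kappa|s|+[r_\xi]\cdot(sa+\varepsilon\zeta^+)\big)\,ds=\frac{\varepsilon^2}2\big(\kappa\tau^2+\tau[r_\xi]\cdot(\zeta^++\zeta^-)\big).$$
Consequently $\Delta J=\frac12\varepsilon^2I_0(\zeta)+o(\varepsilon^2)$, while $\|z_\varepsilon\|^2=\varepsilon^2\|\zeta\|^2+o(\varepsilon^2)$. Both necessity statements follow. ∎

In the last two examples $n=1$, $g=v$ and $p(t)=t$. There are no state restrictions, and the boundary values are those of $x$.

**Example 2:** Let $\Omega=(-2,2)^m$, and let $U$ consist of $0$ and the $2m$ signed coordinate vectors. Take
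$$x(t)=\big(\max_\alpha|t_\alpha|-1\big)_+,\qquad r=|v|+m\xi-\tfrac K2(\xi-x(t))^2 .$$
The domains $\Omega^j$ are convex polytopes, on each of which the $\sigma_b$ are affine. Assumptions (a), (d) and (e) hold with $Q=0$. The space $V$ is spanned by the characteristic function of $(-1,1)^m$, for which $I_0=2^m(m-K)$. Thus $(x,\nabla x)$ is a strong local minimum with quadratic growth exactly when $K<m$, and it is not a strong local minimum when $K>m$. The theorem of [15] does not apply for any $K$.

**Example 3:** Condition (d5) cannot be omitted even at one point. Let $\Omega=(-1,1)^2$, $U=\{(\pm1,\pm1)\}\cup\{0\}$ and $x=|t_1|+|t_2|$. Put
$$r=2\xi\quad(v\ne0),\qquad r=2\xi-3(\xi-x(t))\quad(v=0).$$
Then (a) and (d1)–(d4) hold, and $Q=0$ satisfies (d5) at every $t\ne0$. All four domains $\Omega^j$ share a segment with $\partial\Omega$, so $I_0=+\infty$ on $X\setminus\{0\}$. Nevertheless, the admissible states $\max\{x,\varepsilon\}$, $0<\varepsilon<1$, give $\Delta J=-\int(\varepsilon-x)_+\,dt<0$.
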